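# Simpler Proofs of Deletion-Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Goldwasser and Vasudevan formalized the right to be forgotten as *deletion-compliance*. Their composition theorem says that the error of a data collector against $k$ oblivious deletion requests is at most $k$ times its error against one. We prove it with one reduction and a telescoping sum.

We also give a common short proof for their collectors based on history-independent storage, differential privacy and machine unlearning. It uses one coupling and one observation about running maxima. It recovers their bounds with explicit constants and covers many requests without assuming obliviousness.

## 1 Introduction

People hand personal data to online services every day, and some later want it removed. Laws such as the GDPR entitle them to ask, but give an engineer no test of whether the removal succeeded. Garg, Goldwasser and Vasudevan [GGV20] supplied one. After a user's data is deleted, the collector's memory and everything seen by other users should look as if that user had never appeared.

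**Checking a Collector.** The test quantifies over adaptive users whose sessions interleave, so applying it takes work even for small systems. This leads us to ask:

> *How little must one verify to know that a data collector forgets?*

**Our Contributions.** No result in [GGV20] is labelled as the main theorem. We take it to be the composition theorem (Theorem 2.1 of the arXiv version), which holds for every collector, and prove it with the same factor $k$. Since the longest arguments in that paper concern concrete collectors, we also reprove its Theorems 3.1, 3.3 and 3.4. We do not revisit its Theorem 2.2, a corollary of composition, or its Theorem 3.2, which concerns a different, conditional definition. We use no lemma from [GGV20].

### 1.1 Our Approach

**Composition.** The original proof is an induction with three claims. Each step splits the requester, hands its internal state to another machine, and assembles a new requester from the remainder. We move all of the requester's decisions into the environment at once. What remains is $k$ copies of a machine that only follows orders, and the reduction places a random one of them outside. This is still a hybrid argument, but it needs no induction, transfer of state or reassembly.

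**Concrete collectors.** The original proofs condition on the environment's view. They use a chain rule for statistical distance and seven claims, including a four-case matching of thresholds. We run both executions on shared randomness, which leaves only the effect of one inserted and deleted record on a fixed list of requests. For storage there is no effect. For the other two collectors, the record may change *when* a computation is triggered. We bound this effect by showing that the gap between two running maxima opens at most once.

### 1.2 Lessons from our Proofs

Composition holds for computational compliance and polynomially many requests as well, because the reduction is a single efficient machine. For the three concrete collectors, obliviousness is unnecessary, because records can be removed one at a time from a list that has already been fixed.

### 1.3 Related Work

The definitions and collectors below come from [GGV20], as does the idea of letting the environment simulate the requester. Godin and Lamontagne [GL22] prove composition, with factor $2k$ and without obliviousness, for a weaker definition. They also point out that the collector's random tape becomes misaligned between the two executions. We avoid this by giving each party its own supply of tags. Cohen, Smith, Swanberg and Vasudevan [CSSV22] relate history independence and differential privacy to another definition, deletion-as-control. We know of no other proofs of the statements treated here.

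Several of our tools are standard. Our order-following machine imitates Canetti's dummy adversary [Can01]. The random hybrid index is a textbook device [FM21]. Our coupling is an identical-until-bad argument [BR06], and swapping one element of a sample is familiar from privacy amplification by subsampling [BBG18].

## 2 Framework and Definitions

We first recall the model of [GGV20]. Throughout, $\lambda$ is the security parameter and $\Delta$ is statistical distance.

**The Model of Execution.** A *data collector* $(\mathcal X,\pi,\pi_D)$ consists of a machine $\mathcal X$ and two client–server protocols. A completed session of $\pi$ yields a *deletion token*. Running $\pi_D$ on the token asks that the session be forgotten. The collector controls all servers.

Clients belong to an *environment* $\mathcal Z$ or to a *deletion-requester* $\mathcal Y$. The environment may use arbitrary clients. The requester uses honest clients and deletes only its own sessions. The environment may activate $\mathcal Y$ and send it messages, but $\mathcal Y$ cannot answer. Both parties and their clients are probabilistic and run in total time polynomial in $\lambda$ (PPT). One machine is active at a time, and control passes to $\mathcal Z$ whenever nobody else is activated.

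Each move of $\mathcal Y$ is a *command* concerning one of its instances of $\pi$: start it, start $\pi_D$ on its token, or activate a client of one of these sessions, possibly with an input. A command names the instance rather than the token. It is skipped if the client has halted or the token does not exist.

**Real and Ideal Executions.** The parties interact freely until $\mathcal Z$ ends the *Alive phase*. In the *Terminate phase*, the requester's moves are prescribed. Its clients of $\pi$ are run until they halt, deletion is started for each completed instance that lacks it, and its clients of $\pi_D$ are run until they halt. Polynomially many activations make any client halt, so this phase is a list of commands that can be written down without hearing from $\mathcal X$.

Let $\mathrm{Real}(\mathcal Z,\mathcal Y)$ be the distribution of $(state_{\mathcal X},view_{\mathcal Z})$ at the end. The state is the collector's memory. The view comprises the environment's coins, communication and output. Let $\mathrm{Ideal}(\mathcal Z)=\mathrm{Real}(\mathcal Z,\mathcal Y_0)$, where $\mathcal Y_0$ does nothing.

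**Definition 2.1 (Deletion-Compliance).** Put
$$\mathrm{err}(\mathcal Z,\mathcal Y)=\Delta\big(\mathrm{Real}(\mathcal Z,\mathcal Y),\mathrm{Ideal}(\mathcal Z)\big).$$
The collector is *statistically deletion-compliant* if this is negligible for all PPT $\mathcal Z,\mathcal Y$. Its *error* for a class of requesters is the supremum of $\mathrm{err}(\mathcal Z,\mathcal Y)$ over PPT $\mathcal Z$ and PPT $\mathcal Y$ in that class. *Computational* compliance asks only that PPT distinguishers have negligible advantage.

**Definition 2.2.** A requester is *$k$-representative* if it starts at most $k$ instances of $\pi$. It is *oblivious* if the commands it issues before the next move of $\mathcal Z$ are always efficiently computable from its own coins and the messages and activations it has had from $\mathcal Z$.

### 2.1 Discussion

**Obliviousness.** In [GGV20], obliviousness is worded as a ban on reading clients' outputs except to obtain tokens. The discussion after that definition, and the proof of composition, take this to mean that neither the content nor the timing of the requester's moves depends on the collector's responses. Definition 2.2 records that meaning.

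**Identifiers.** As is implicit in the original proofs, session identifiers are only names. They reveal neither who opened a session nor which other sessions exist.

### 2.2 Composition of Deletion-Requesters

**Theorem 2.1.** *Fix any data collector and $k\ge1$. For every PPT $\mathcal Z$ and every $k$-representative oblivious PPT $\mathcal Y$, there are a PPT $\mathcal Z^*$ and a $1$-representative PPT $\mathcal R$ with*
$$\mathrm{err}(\mathcal Z,\mathcal Y)\le k\cdot\mathrm{err}(\mathcal Z^*,\mathcal R).$$
*In particular, the $k$-representative oblivious error is at most $k$ times the $1$-representative error.*

*Proof.* A *relay* $\mathcal R$ is a requester in charge of one instance of $\pi$. When sent a command, it carries it out. On any other activation it does nothing.

Let $\mathcal W$ be the program that runs $\mathcal Z$, computes the commands of $\mathcal Y$ itself, and sends those concerning the $i$th instance to a relay $\mathcal R_i$. It does so through both phases, and only then outputs the view of $\mathcal Z$ and stops. By obliviousness, it never needs to hear from a relay. Let $H_j$ be the distribution of $(state_{\mathcal X},view_{\mathcal Z})$ when $\mathcal W$ runs with $\mathcal R_1,\dots,\mathcal R_j$ and commands to the other relays are discarded. Then
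$$H_k=\mathrm{Real}(\mathcal Z,\mathcal Y),\qquad H_0=\mathrm{Ideal}(\mathcal Z).$$

The environment $\mathcal Z^*$ picks a uniform $j\in\{1,\dots,k\}$ and runs $\mathcal W,\mathcal R_1,\dots,\mathcal R_{j-1}$ internally. It forwards commands for $\mathcal R_j$ to its deletion-requester and discards those for later relays.

Whether a relay is internal or external makes no difference. The collector sees the same sessions, and $\mathcal W$ regains control at the same points without learning anything from the relay. The Terminate phase that follows $\mathcal Z^*$ has nothing left to do, since $\mathcal W$ has already issued its commands. So, given $j$, the pair $(state_{\mathcal X},view_{\mathcal Z})$ has distribution $H_j$ if the requester is $\mathcal R$, and $H_{j-1}$ if it is $\mathcal Y_0$. Averaged over $j$, the two probability vectors differ by
$$\frac1k\sum_{j=1}^k(H_j-H_{j-1})=\frac1k(H_k-H_0).\tag{1}$$
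The pair can be read off from $(state_{\mathcal X},view_{\mathcal Z^*})$. Hence $\mathrm{err}(\mathcal Z^*,\mathcal R)\ge\Delta(H_k,H_0)/k$. ∎

By (1), every distinguisher keeps exactly a $1/k$ fraction of its advantage, and $\mathcal Z^*$ remains PPT when $k$ is a polynomial in $\lambda$. Thus statistical or computational compliance for $1$-representative requesters implies the same for all oblivious ones.

## 3 Scenarios

We now describe the three collectors and state their guarantees. The proofs are in Appendix A.

Each collector keeps a dictionary, in which inserting under an occupied key or deleting an absent key does nothing. The dictionary is *history independent* [NT01]: after any fixed sequence of operations, the distribution of its memory depends only on its final content.

A session delivers at most one request. The collector handles it at once, replies only in that session, and erases its scratch work. For each insertion it draws a fresh uniform *tag* $a\in\{0,1\}^\lambda$ and replies with $a$. Deletions get no reply.

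Below, $\mathcal Z$ makes at most $q$ requests, $\mathcal Y$ is any $k$-representative requester, **not necessarily oblivious**, and
$$\delta=k(q+k)/2^\lambda.$$
This is the $\mathrm{poly}(\lambda)/2^\lambda$ term of [GGV20], whose polynomial likewise depends on the parties' running times.

### 3.1 History-Independent Storage

Given $(key,x)$ to insert, the collector $\mathcal H$ stores $x$ under $(key,a)$, and this pair is the token. A lookup of $(key,a)$ returns the value stored there, or $\bot$. A deletion of $(key,a)$ removes that entry. The token of a lookup is $\bot$, and deleting it has no effect.

**Theorem 3.1.** *For $\mathcal H$, we have $\mathrm{err}(\mathcal Z,\mathcal Y)\le\delta$. Hence $\mathcal H$ is statistically deletion-compliant.*

This gives Theorem 3.1 of [GGV20].

### 3.2 Differentially Private Summaries

An algorithm $\mathsf{summarize}$ on $\lambda$-tuples is *$\varepsilon$-differentially private* [DMNS06] if changing one coordinate multiplies the probability of any output event by at most $e^\varepsilon$.

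The collector $\mathcal D$ stores each value under its tag, which is also the token. It supports deletions but no lookups. Besides the dictionary, it keeps:

- the number $count$ of stored entries;
- a threshold $thr$, initially uniform in $\{\lambda+1,\dots,2\lambda\}$;
- a summary, initially $\bot$, and a flag recording whether it has been computed.

The first time $count=thr$, the collector *fires*: it computes the summary by applying $\mathsf{summarize}$ to the values of $\lambda$ uniformly chosen distinct entries. The sample is unordered, so we list it in random order. Afterwards the summary never changes, and $thr$ is kept equal to $count$.

**Theorem 3.2.** *If $\mathsf{summarize}$ is $\varepsilon$-differentially private, then $\mathcal D$ has $\mathrm{err}(\mathcal Z,\mathcal Y)\le k(\varepsilon+1/\lambda)+\delta$.*

The case $k=1$ is Theorem 3.3 of [GGV20].

### 3.3 Learned Models

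Let $\mathsf{learn}$ be an algorithm on dictionary contents, with a *deletion operation* $\mathsf{delete}$ [GGVZ19]. This means that for every content $C$ and key $a$ in it, $\mathsf{delete}(C,\mathsf{learn}(C),a)$ is distributed as $\mathsf{learn}$ applied to $C$ with that entry removed.

The collector $\mathcal M$ is like $\mathcal D$, with initial threshold uniform in $\{\lambda,\dots,2\lambda\}$. In place of a summary it keeps a model, which is $\bot$ until the collector fires and runs $\mathsf{learn}$ on the whole content. After that, insertions receive tags but are not stored, and each removal of an entry updates the model using $\mathsf{delete}$.

**Theorem 3.3.** *For $\mathcal M$, we have $\mathrm{err}(\mathcal Z,\mathcal Y)\le k/(\lambda+1)+\delta$.*

The case $k=1$ implies Theorem 3.4 of [GGV20].

## A Proofs for Section 3

We use the basic properties of $\Delta$. It is a jointly convex metric, it does not grow under a common randomized map, and it equals the least probability of disagreement in a coupling.

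**Contents suffice.** No collector's behavior depends on the dictionary's memory layout. So fixing all coins except the dictionary's fixes the sequence of dictionary operations. By history independence, the final memory is then obtained from the final content by a randomized map that is the same in both executions. We may therefore treat the state as holding the content itself.

**Logs and visits.** The *log* of an execution lists its insertions, with their tags, and its deletions. Let $K(L)$ be the distribution of the state after the collector processes a fixed log $L$. Replies depend only on requests and tags, so the log and the environment's view are jointly independent of the collector's other coins. Given the view and the log $L$, the state therefore has distribution $K(L)$.

To add a *visit* to a log is to add, at any positions, one insertion whose tag does not occur in the log and one or more later deletions of that entry.

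**Lemma A.1.** *For any of the three collectors, if adding a visit always changes $K$ by at most $\eta$ in statistical distance, then $\mathrm{err}(\mathcal Z,\mathcal Y)\le k\eta+\delta$.*

*Proof.* Draw independent uniform tags $a_1,\dots,a_q,b_1,\dots,b_k$. Run both executions with the same coins for $\mathcal Z$. Give the $i$th insertion by $\mathcal Z$ the tag $a_i$, and the $i$th insertion by $\mathcal Y$ the tag $b_i$. Every insertion gets a fresh uniform tag, so each execution has the correct distribution.

The ideal execution is independent of the $b_i$, and at most $q$ tags are issued or quoted in it. So, except with probability at most $(kq+\binom k2)/2^\lambda\le\delta$, the $b_i$ are distinct and do not occur in it. Assume this event.

By induction on its requests, $\mathcal Z$ has the same view in both executions. Indeed, if the views agree so far, its next request is the ideal one and involves no $b_i$. Since $\mathcal Y$ alters only entries tagged by some $b_i$, the reply is also the ideal one.

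Finally, $\mathcal Y$ deletes everything it inserts, so the real log is the ideal log plus at most $k$ visits. The triangle inequality bounds the distance between the resulting states by $k\eta$. Averaging over the coupling proves the lemma. ∎

### A.1 History-Independent Storage

*Proof of Theorem 3.1.* The state is just the content, and a visit does not change the final content. Apply Lemma A.1 with $\eta=0$. ∎

### A.2 Differentially Private Summaries

The next lemma serves both $\mathcal D$ and $\mathcal M$. Write the threshold range as $\{\ell+1,\dots,\ell+m\}$, so that $m=\lambda$ for $\mathcal D$ and $m=\lambda+1$ for $\mathcal M$.

Let $L'$ be $L$ plus a visit by an entry $y$. Number the steps of $L'$ by $1,\dots,N$, and treat the added steps as idle in $L$. Let $c_t$ and $c'_t$ be the sizes of an initially empty dictionary after the first $t$ steps of $L$ and $L'$. For $t>N$, extend both sequences by $c_t=c'_t=c_N+t-N$. Then $c'_t-c_t$ is $1$ on the interval $I$ of times when $y$ is present, and $0$ elsewhere.

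Let $\tau$ and $\tau'$ be the first times that $c$ and $c'$ reach their respective initial thresholds. If $\tau\le N$, the run on $L$ fires at step $\tau$. Otherwise it never fires and keeps the threshold $c_\tau$. The same holds for $L'$.

**Lemma A.2.** $\Delta(\tau,\tau')\le1/m$.

*Proof.* Consider the running maximum $h_t=\max\{\ell,c_0,\dots,c_t\}$, and define $h'_t$ likewise. Both start at $\ell$ and rise in unit steps. So $\tau$ is uniform on the first $m$ times at which $h$ rises, and $\tau'$ is uniform on the first $m$ times at which $h'$ rises.

The gap $h'-h$ is always $0$ or $1$. If $h$ rises at a possible value $t$ of $\tau'$, then $h_t\le h'_t\le\ell+m$, so $t$ is possible for $\tau$ too. Thus the gap opens at every value possible for $\tau'$ but not for $\tau$. Now:

- when the gap opens, $c'_t=h'_t>h_t\ge c_t$, so $t\in I$;
- when the gap closes, $c_t=h_t=h'_t\ge c'_t$, so $t\notin I$.

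Since $I$ is an interval, the gap opens at most once. The two $m$-element supports therefore share at least $m-1$ points. ∎

Couple the thresholds so that $\tau=\tau'$ except with probability at most $1/m$, and fix a common value $t$. If $t>N$, neither run fires, the thresholds $c_t=c'_t$ agree, and the final states are equal. If $t\le N$, both runs fire at step $t$, so they treat every entry other than $y$ alike. They end with the same content and flag, and with $thr=count$ equal to the size of that content. Consequently
$$\Delta(K(L),K(L'))\le 1/m+\gamma,\tag{2}$$
where $\gamma$ is any bound on the distance between the final summaries, or models, when both runs fire at the same given step.

*Proof of Theorem 3.2.* If the contents at the common firing step are equal, the summaries are identically distributed. Otherwise the contents are $C$ and $C\cup\{y\}$, with $|C|>\lambda$.

Draw the sample from $C\cup\{y\}$. If it contains $y$, replace $y$ by a uniform unsampled entry of $C$. By symmetry, the result is a uniform sample from $C$, and the two samples differ in at most one coordinate. For any two such samples, the output distributions $P,Q$ of $\mathsf{summarize}$ satisfy
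$$P(E)-Q(E)\le(1-e^{-\varepsilon})P(E)\le\varepsilon$$
for every event $E$. So (2) holds with $\gamma=\varepsilon$. Apply Lemma A.1 with $\eta=\varepsilon+1/\lambda$. ∎

### A.3 Learned Models

*Proof of Theorem 3.3.* Fix the common firing step. In each run, the model is at that point distributed as $\mathsf{learn}$ of the current content. The later removals are determined by the log and the firing step, independently of the model, so each call to $\mathsf{delete}$ preserves this property. The final contents of the two runs agree, so their final models are identically distributed. Thus (2) holds with $\gamma=0$. Apply Lemma A.1 with $\eta=1/(\lambda+1)$. ∎
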